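# The Query Complexity of the Non-smooth and Non-convex Composition Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the composition problem $\frac1n\sum_iF_i(G(x))$ with $G=\frac1n\sum_jG_j:\mathbb R^N\to\mathbb R^M$, where the inner and outer functions are only Lipschitz. The goal is a $(\delta,\varepsilon)$-Goldstein stationary point. Without composition this takes $O(\delta^{-1}\varepsilon^{-3})$ queries, whatever $n$ and the dimension are. We prove that composition admits no such bound. Let $d=\min\{N,M\}$ and $n\ge d/\varepsilon^2$, with $d$ and $1/\varepsilon$ at least polylogarithmic. Then every randomized algorithm needs
$$\tilde\Omega\left(\min\left\{\frac{d}{\delta^2\varepsilon^3},\ \frac{\sqrt{nd}}{\delta\varepsilon^2}\right\}\right)$$
queries. For $M\ge N$ we give a stochastically controlled method that attains this bound in all parameters at once, up to logarithms. For $M<N$ we give a method whose complexity does not involve $N$ and is optimal up to logarithms and a power of $1/\varepsilon$. That power disappears when the inner functions are smooth, $\delta$ is small and $n$ is large.

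## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^N}\ f(x):=F(G(x)):=\frac1n\sum_{i=1}^nF_i\Big(\frac1n\sum_{j=1}^nG_j(x)\Big),\tag{1.1}$$
where the outer functions $F_i:\mathbb R^M\to\mathbb R$ and the inner functions $G_j:\mathbb R^N\to\mathbb R^M$ are Lipschitz. Neither convexity nor smoothness is assumed.

One example is risk-averse learning with the mean absolute deviation,
$$\min_x\ \mathbb E_i[h_i(x)]+\mathbb E_i\big|h_i(x)-\mathbb E_j[h_j(x)]\big|,$$
where $h_i$ is the loss of a ReLU network. Batch normalization also leads to composition problems [18]. In such examples $G_j(x)$ contains $x$ together with some statistics, so $M\ge N$. If the objective is a function of a few averages, such as the losses on several groups, then $M\ll N$.

For smooth functions, Liu, Liu, Hsieh and Tao [1] subsample the snapshot of a variance-reduced method. Their complexity stops growing with $n$, so a large problem is solved in less than one pass over the data. They name the non-smooth case as future work. It has two obstacles:

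1. However close an estimate $\hat G$ is to $G(x)$, the vector $\nabla F(\hat G)$ may be unrelated to $\nabla F(G(x))$.
2. Random smoothing of $x$ repairs this, but it moves the query point far at every step. Variance reduction relies on short moves.

We determine what these obstacles cost. Our contributions are as follows.

- We prove a lower bound that is linear in $\min\{N,M\}$ for large $n$. It holds for all randomized algorithms, even if a query reveals a component on a whole neighbourhood of the query point.
- We construct a branching gradient estimator that makes $\tilde O(N)$ queries and has second moment $\tilde O(1)$. Together with subsampled snapshots it matches the lower bound when $M\ge N$.
- We show that sampled Jacobians identify the few directions that need smoothing. This removes $N$ from the complexity.

| Result | Outer / inner | Query complexity |
|---|---|---|
| SC-SCSG [1] | smooth / smooth | $O(\min\{\varepsilon^{-18/5},\,n^{4/5}\varepsilon^{-2}\})$ |
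| CIVR [4] | smooth / smooth | $O(\min\{\varepsilon^{-3},\,n+\sqrt n\,\varepsilon^{-2}\})$ |
| Prox-linear [5] | known and convex / smooth | $O(\min\{\varepsilon^{-5},\,n+n^{4/5}\varepsilon^{-2}\})$ |
| [7], using values only | Lipschitz / Lipschitz | $O(N^{7/2}\delta^{-3}\varepsilon^{-5})$ |
| Corollary 1 | Lipschitz / Lipschitz | $\tilde O(\min\{N\delta^{-2}\varepsilon^{-3},\,\sqrt{nN}\,\delta^{-1}\varepsilon^{-2}\})$ |
| Theorem 2 | Lipschitz / Lipschitz | $\tilde\Omega(\min\{N\delta^{-2}\varepsilon^{-3},\,\sqrt{nN}\,\delta^{-1}\varepsilon^{-2}\})$ |

*Table 1. The first three rows make the norm of the gradient or gradient mapping at most $\varepsilon$. The last two rows take $M\ge N$ and $n\ge N/\varepsilon^2$.*

### 1.1 Results

Let $\sigma^2$ bound the variance of the inner functions, and let $\Delta$ bound the initial gap. Define
$$U(d)=\min\left\{\frac{d\,\sigma\Delta}{\delta^2\varepsilon^3},\ \frac{\sqrt{nd}\,\Delta}{\delta\varepsilon^2}\right\}.$$
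Take $d=\min\{N,M\}$ and $n\ge d/\varepsilon^2$. The remaining conditions on the parameters are stated in Theorem 2.

**Large inner dimension.** If $M\ge N$, the query complexity of (1.1) is $\tilde\Theta(U(N))$. Up to logarithms, less than one pass suffices exactly when $n$ exceeds $N\sigma\Delta\delta^{-2}\varepsilon^{-3}$.

**Arbitrary dimensions.** The query complexity lies between $\tilde\Omega(U(d))$ and $\tilde O(\varepsilon^{-6}U(d))$. Only the smaller of the two dimensions matters, up to a power of $1/\varepsilon$.

**Smooth inner functions.** If the $G_j$ are smooth, as in [1], the complexity is $\tilde\Theta(U(d))$ for all $M$ and $N$, provided $\delta$ is small and $n$ is large.

### 1.2 Related work

Stochastic compositional gradient methods were introduced by Wang, Fang and Liu [2]. The subsampled snapshot used in [1] is due to Lei and Jordan [3]. Zhang and Xiao [4] improved the smooth rate with the recursive estimators of SARAH and SPIDER [11, 12], which we also use to track $G$.

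Convex non-smooth outer functions with smooth inner functions are treated in [5, 6], where $f$ is weakly convex. The closest work to ours is by Liu, Luo and Low [7]. They gave gradient-free upper bounds for Goldstein stationarity of Lipschitz compositions. We know of no published matching lower bound for this problem.

Without composition, the complexity of Goldstein stationarity was first studied in [8]. Cutkosky, Mehta and Orabona [9] obtained the optimal stochastic rate $\delta^{-1}\varepsilon^{-3}$, and Kornowski [10] proved a lower bound of that order for exact gradients. Our inner loop is the online-to-non-convex conversion of [9]. The link between smoothing and Goldstein stationarity is from [13].

Randomized multilevel estimators were applied to smooth compositions in [14]. Branching paths, and the counting of pairs of paths that bounds the variance, come from the work of Giles and Haji-Ali [15] on digital options. We attach mini-batches to the edges of the paths and differentiate through them.

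The lower bound uses a chain of hidden random directions, as in [16]. Hiding a direction by flattening a function near a hyperplane is known from optimization with erroneous oracles [17]. Spreading a secret over all components is also the theme of [19]. Our construction ties the flattening to the error in the inner value, and arranges the chain as a binary tree.

Section 2 fixes the model and Section 3 presents the method. Sections 4 and 5 give the upper bounds in terms of $N$ and $M$. Section 6 gives the lower bound, and Section 7 concludes. Proofs are in the appendices.

## 2 Preliminaries

Norms are Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. A *batch* $\mathcal A$ is a list of independent uniform indices from $[n]$, and $G_{\mathcal A}$ is the average of the corresponding $G_j$. We write $\partial G$ for a Jacobian and $\partial f$ for the Clarke subdifferential.

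**Definition 1.** Let $\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y)$, and let $\Gamma(x)$ be the smallest norm of an element of this set. The point $x$ is *$(\delta,\varepsilon)$-Goldstein stationary* if $\Gamma(x)\le\varepsilon$.

We use two standard facts.

- There is a vector $u(x)$ of norm at most one with $\langle g,u(x)\rangle\ge\Gamma(x)$ for all $g\in\partial_\delta f(x)$. It is the normalized shortest element, or $0$ if $\Gamma(x)=0$.
- If $v$ is a unit vector and $\langle\nabla f(y),v\rangle\ge c$ for almost every $y$ with $\|y-x\|<2\delta$, then $\Gamma(x)\ge c$. This holds because $\partial f$ is the convex hull of limits of gradients taken outside any given null set [20, Theorem 2.5.1].

**Assumption 1.** Every $F_i$ and every $G_j$ is $1$-Lipschitz.

**Assumption 2.** $\frac1n\sum_j\|G_j(x)-G(x)\|^2\le\sigma^2$ for all $x$.

**Assumption 3.** $f(0)-\inf f\le\Delta$.

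For Lipschitz constants $B_F$ and $B_G$, divide $\varepsilon$ and $\Delta$ by $B_FB_G$, and divide $\sigma$ by $B_G$. The three assumptions hold throughout, and we work in the range
$$0<\varepsilon\le1,\qquad 0<\delta\le\min\{\sigma,\Delta\},\qquad \varepsilon\sigma\le\Delta.\tag{2.1}$$

A *query* names one $F_i$ or $G_j$ and a point. It returns the value there, and the derivative if it exists. In the lower bound it may return the whole germ of the component at that point. The *query complexity* is the least worst-case expected number of queries with which an algorithm can output $\hat x$ satisfying $\mathbb E\Gamma(\hat x)\le\varepsilon$. In upper bounds, $\tilde O$ hides only powers of $\log(2/\varepsilon)$.

## 3 A branching estimator for the composition problem

Let $V\subseteq\mathbb R^N$ be a subspace of dimension at most $r$, with orthogonal projector $\Pi$. On a first reading one may take $V=\mathbb R^N$ and $r=N$. Fix parameters
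$$0<\rho\le\bar\rho_r:=\frac{\delta}{2\sqrt r+2\sqrt{2\ln(100/\varepsilon)}},\qquad \tau=\frac{\varepsilon\rho}{100},\qquad\kappa=\frac\delta\tau .$$
Here $\rho$ is the smoothing width and $\tau$ is the accuracy needed for the inner function. Let $L$ be the least positive integer with $L2^{-L}\le(\varepsilon/100)^2$, and put $H^2=600L^3$.

A *path from $z$* is a sequence
$$y_0=z,\qquad y_l=y_{l-1}+\rho_lZ_l,\qquad \rho_l=\rho2^{-l/2}\qquad(l=1,\dots,L),$$
where the $Z_l$ are independent standard Gaussian vectors in $V$. Define $f_V(z)=\mathbb Ef(y_L)$. This function is $1$-Lipschitz and smooth along $V$, and $\nabla f_V\in V$ denotes its gradient along $V$. We have $\mathbb E\|y_L-z\|^2\le r\rho^2$. Together with Gaussian concentration this gives
$$|f_V-f|\le\rho\sqrt r\le\delta/2,\qquad \mathbb P(\|y_L-z\|>\delta/2)\le\varepsilon/100.\tag{3.1}$$

**The estimator.** Suppose $w$ is an estimate of $G(z)$. Draw $i$ uniformly from $[n]$, and draw $\xi$ uniformly from the ball of radius $\tau$ in $\mathbb R^M$. For levels $a=0,\dots,L$ and steps $l=1,\dots,L$, draw independent batches $\mathcal B_{a,l}$ of size $r2^{\max\{a-l,0\}}$. Along a path from $z$, set
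$$Y_a=w+\xi+\sum_{l=1}^L\big(G_{\mathcal B_{a,l}}(y_l)-G_{\mathcal B_{a,l}}(y_{l-1})\big).$$
The derivatives of $Y_a$ with respect to $y_l$, taken along $V$, are
$$X_{a,l}=\big(\partial G_{\mathcal B_{a,l}}(y_l)-\partial G_{\mathcal B_{a,l+1}}(y_l)\big)\Pi\quad(l<L),\qquad X_{a,L}=\partial G_{\mathcal B_{a,L}}(y_L)\Pi .$$
Put
$$P_a=\Big(\sum_{l=1}^LX_{a,l}\Big)^{\mathsf T}\nabla F_i(Y_a).$$

On one path, $P_a-P_{a-1}$ need not be small, because $\nabla F_i$ may be discontinuous. However, late steps use small batches, so we can afford many copies of them.

For $a\ge1$, take $2^a$ paths indexed by the strings in $\{0,1\}^a$. Two paths share the increment $Z_l$ if their first $\min\{l,a\}$ bits agree, and all unshared increments are independent. All paths use the same $i$, $\xi$ and batches. Let $W_a$ be the average of $P_a-P_{a-1}$ over these paths. The estimator is
$$g=\begin{cases}P_0+2^aW_a&\text{with probability }2^{-a},\quad a=1,\dots,L,\\ P_0&\text{with probability }2^{-L},\end{cases}\tag{3.2}$$
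where $P_0$ is evaluated on one path. Only the selected $W_a$ is computed.

**Algorithm 1: Epoch$(\tilde x,\tilde w,V)$.** Let $K=\lceil(20H/\varepsilon)^2\rceil$, $\lambda=\delta/(2K)$, $\eta=\lambda/(H\sqrt K)$ and $A=\lceil\kappa^2/K\rceil$.

1. Draw $x_0$ uniformly from the ball of radius $\varepsilon\lambda/100$ around $\tilde x$ in $\mathbb R^N$. Set $z_0=\tilde x$, $w_0=\tilde w$ and $v_1=0$.
2. For $k=1,\dots,K$:
   - Set $x_k=x_{k-1}+v_k$, and draw $z_k$ uniformly from the segment $[x_{k-1},x_k]$.
   - Set $w_k=w_{k-1}+G_{\mathcal A}(z_k)-G_{\mathcal A}(z_{k-1})$, with a fresh batch of size $A$.
   - Compute $g_k$ by (3.2) with $(z,w)=(z_k,w_k)$.
   - Let $v_{k+1}$ be the projection of $v_k-\eta g_k$ onto the ball $\{\|v\|\le\lambda\}$.
3. Return $x_K$. Also return a *probe* $\bar y$, the end of a fresh path from $z_k$, where $k$ is uniform in $[K]$.

Since $v_1=0$, all the $x_k$ and $z_k$ lie within $\delta/2$ of $\tilde x$. Call $z+V$ *regular* if $f$ and all $G_j$ are differentiable at almost every point of $z+V$. By the theorems of Rademacher and Fubini, $x_0+V$ is regular almost surely.

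**Algorithm 2: outer loop.** Let $D=\min\{n,\lceil\sigma^2/\tau^2\rceil\}$, $q=\lceil\sqrt D/\kappa\rceil$ and $\tilde x_0=0$. For $s=0,\dots,S-1$:

1. If $q$ divides $s$, set $\tilde w_s=G_{\mathcal D}(\tilde x_s)$. Here $\mathcal D$ is a fresh batch of size $D$, or all of $[n]$ if $D=n$.
2. Otherwise set $\tilde w_s=\tilde w_{s-1}+G_{\mathcal C}(\tilde x_s)-G_{\mathcal C}(\tilde x_{s-1})$, with a fresh batch of size $\lceil q\kappa^2\rceil$.
3. Run $J$ epochs, each started from $(\tilde x_s,\tilde w_s)$. Let $\tilde x_{s+1}$ be the end point of a uniformly chosen one.

Output $\hat x=\tilde x_s$ for a uniform $s\in\{0,\dots,S-1\}$. The subspaces are specified later, and $J=1$ except in Section 5.2.

### 3.1 Technical tools

The first lemma turns closeness of values into closeness of averaged gradients, with no loss in the dimension.

**Lemma 1.** If $Z$ is a standard Gaussian vector in $V$ and $\phi:V\to\mathbb R$ is Lipschitz, then $\|\mathbb E\nabla\phi(Z)\|^2\le\mathbb E\phi(Z)^2$.

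**Lemma 2.** For a batch $\mathcal A$ of size $A$,
$$\mathbb E\|G_{\mathcal A}(y)-G_{\mathcal A}(y')-G(y)+G(y')\|^2\le\|y-y'\|^2/A.$$
If all $G_j$ are differentiable at $y$, then also $\mathbb E\|(\partial G_{\mathcal A}(y)-\partial G(y))\Pi\|_F^2\le r/A$.

### 3.2 Bounds for the estimated gradient and inner function

**Lemma 3.** If $z+V$ is regular, the estimator (3.2) makes $O(rL^2)$ queries in expectation, and
$$\|\mathbb Eg-\nabla f_V(z)\|\le\frac{\sqrt2}{\rho}\big(\|w-G(z)\|+2\tau\big),\qquad \mathbb E\|g\|^2\le H^2.$$

Estimating $G(y_L)-G(z)$ to accuracy $\tau$ with one batch would take about $r/\varepsilon^2$ queries. Branching saves the factor $\varepsilon^{-2}$.

**Lemma 4.** In every epoch of Algorithm 2, $\mathbb E\|w_k-G(z_k)\|\le2\tau$ for all $k$. If $S=O(\Delta/(\delta\varepsilon))$, the expected number of queries is
$$\tilde O\left(\frac{\Delta}{\delta\varepsilon}\Big(\min\Big\{\frac{\kappa^2\sigma}{\delta},\ \kappa\sqrt n\Big\}+J\kappa^2\Big)\right).\tag{3.3}$$

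## 4 The method for the Lipschitz composition problem

### 4.1 Convergence analysis

All our upper bounds follow from one inequality.

**Theorem 1.** Consider any epoch of Algorithm 2, with snapshot $\tilde x$ and a subspace $V$ chosen before the epoch starts. Then
$$\mathbb E\Gamma(\tilde x)\le\frac2\delta\,\mathbb E\big[f_V(\tilde x)-f_V(x_K)\big]+\mathbb E\big\|\partial G(\bar y)(I-\Pi)u(\tilde x)\big\|+\frac\varepsilon4 .\tag{4.1}$$

The first term on the right is the progress made by the epoch. The second is the price of ignoring the directions outside $V$.

### 4.2 Query complexity analysis

**Corollary 1.** Take $V=\mathbb R^N$, $r=N$, $\rho=\bar\rho_N$ and $S=\lceil8\Delta/(\delta\varepsilon)\rceil$. Then $\mathbb E\Gamma(\hat x)\le\varepsilon$, and the expected number of queries is
$$\tilde O\big(U(N)+N\Delta\delta^{-1}\varepsilon^{-3}\big).$$
For $n\ge N/\varepsilon^2$ this is $\tilde O(U(N))$.

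## 5 Subspace version for small inner dimension

The gradient of $f$ lies in the row space of $\partial G$, which has dimension at most $M$. The difficulty is that this space changes with the point.

### 5.1 Smooth inner functions

If the Jacobians vary slowly, one subspace serves for many epochs. Let $S_0=\lceil8/\varepsilon\rceil$. Whenever $S_0$ divides $s$, reset $V$ to the row space of $\partial G_{\mathcal E}(\tilde x_s)$, where $\mathcal E$ is a fresh batch of size $\lceil64M/\varepsilon^2\rceil$.

**Corollary 2.** Suppose every $\partial G_j$ is $L_G$-Lipschitz and $40L_G\delta\le\varepsilon^2$. Take $r=M$ and $\rho=\bar\rho_M$, and let $S$ be the least multiple of $S_0$ with $S\ge8\Delta/(\delta\varepsilon)$. Then $\mathbb E\Gamma(\hat x)\le\varepsilon$, and the expected number of queries is
$$\tilde O\big(U(M)+M\Delta\delta^{-1}\varepsilon^{-3}\big).$$

### 5.2 Lipschitz inner functions

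Without smoothness, the row spaces at nearby points may together span $\mathbb R^N$. But (4.1) involves only the single vector $u(\tilde x)$, and we can handle this vector without knowing it.

At each snapshot, start with $V_1=\{0\}$. For $t=1,\dots,J$, run the $t$-th epoch with $V_t$, and let $\bar y_t$ be its probe. Then draw $j_t$ uniformly from $[n]$ and set
$$V_{t+1}=V_t+\text{row space of }\partial G_{j_t}(\bar y_t).$$
Write $\Pi_t$ for the projector onto $V_t$.

**Lemma 5.** $\frac1J\sum_{t=1}^J\mathbb E\|\partial G(\bar y_t)(I-\Pi_t)u(\tilde x)\|\le J^{-1/2}$.

**Corollary 3.** Take $J=\lceil16/\varepsilon^2\rceil$, $r=MJ$, $\rho=\varepsilon\bar\rho_r/8$ and $S=\lceil8\Delta/(\delta\varepsilon)\rceil$. Then $\mathbb E\Gamma(\hat x)\le\varepsilon$. For every $N$, the expected number of queries is
$$\tilde O\big(U(M\varepsilon^{-4})+M\Delta\delta^{-1}\varepsilon^{-9}\big).$$

## 6 Lower bound for the composition problem

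### 6.1 The hard instance

The instance is a chain of $T$ traps. In trap $k$, the objective seems to have a cone-shaped local minimum, but it actually decreases along a hidden direction $u_k$. The outer function shows $u_k$ only when its argument contains an accurate copy of a key $\theta_k$. The key is an average over the inner components, so each trap costs many inner queries. A binary tree decides which trap is active, and this keeps the dimension and the Lipschitz constant under control for long chains.

Fix integers $\ell,p\ge1$ and a length $R\ge10^4\delta$. Put $R_h=2^hR$ and $T=2^\ell-1$. Write $x=(x_1,\dots,x_\ell)$ with blocks $x_h\in\mathbb R^p$, and let $[t]_a^b=\min\{b,\max\{a,t\}\}$.

Take a complete binary tree of height $\ell$. Number its internal nodes $1,\dots,T$ and its leaves $1,\dots,T+1$ from left to right. Thus leaf $k$ is the last leaf in the left subtree of node $k$, and leaf $k+1$ is the first leaf in its right subtree.

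Let $h_k\in[\ell]$ be the height of node $k$, and write $x^{(k)}=x_{h_k}$. Given unit vectors $u_k\in\mathbb R^p$, define
$$\alpha_k(x)=2\langle u_k,x^{(k)}\rangle-\|x^{(k)}\|,\qquad \chi_k(x)=\Big[\frac{\alpha_k(x)-\delta}{R_{h_k}}\Big]_0^1 .$$

If node $t$ is a proper ancestor of a vertex $v$, put $c_{t,v}=\chi_t$ when $v$ lies in the right subtree of $t$, and $c_{t,v}=1-\chi_t$ otherwise. Fix a $C^2$ function $\psi:\mathbb R\to[0,1]$ with $|\psi'|\le10$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac23,\infty)$. With products taken over proper ancestors, define
$$\pi_k=\prod_tc_{t,\text{node }k},\qquad\beta_k=\prod_t\psi(c_{t,\text{leaf }k}),\qquad\gamma_k=\prod_t\psi\big(c_{t,\text{leaf }k}-\tfrac16\big),\qquad \Phi=\sum_{k=1}^T\pi_k\chi_k\,h_kR_{h_k}.$$

Given vectors $b_{jk}\in\mathbb R^p$ of norm at most one, the inner functions and the keys are
$$G_j(x)=\Big(\frac x2,\ \frac R{60}\sum_{k=1}^T\beta_k(x)b_{jk}\Big),\qquad\theta_k=\frac R{60n}\sum_{j=1}^nb_{jk}.$$

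Let $\operatorname{sh}(t,s)=\operatorname{sign}(t)\max\{|t|-s,0\}$, and define
$$\nu_k(x,\theta)=\Big[2\operatorname{sh}\Big(\langle u_k,x^{(k)}\rangle,\frac{\|\theta-\theta_k\|}{64\varepsilon}\Big)-\|x^{(k)}\|+36\delta\Big]_0^{50\delta}.$$
Every outer function $F_i$ equals the function $F$ given by
$$F\Big(\frac x2,\theta\Big)=8\varepsilon\Big(\sum_{h=1}^\ell\|x_h\|-2\Phi(x)-2\sum_{k=1}^T\gamma_k(x)\nu_k(x,\theta)\Big).\tag{6.1}$$
The instance fits in dimensions $N$ and $M$ if $(\ell+1)p\le\min\{N,M\}$. Extra coordinates are ignored.

**Lemma 6.** If $R\le\sigma$, $640\varepsilon\ell^2\le1$ and $33\varepsilon\ell R_\ell\le\Delta$, then Assumptions 1–3 hold. Moreover, every $\partial G_j$ is $O(1/R)$-Lipschitz.

**Lemma 7.** If $\alpha_T(x)\le0$, then $\Gamma(x)\ge4\varepsilon$.

We now choose the instance at random. The $u_k$ are independent and uniform on the sphere. For an integer $m\le n$, form $m$ disjoint groups of $\lfloor n/m\rfloor$ indices each. If $j$ belongs to group $e$, put $b_{jk}=s_{ek}/\sqrt p$, where the $s_{ek}$ are independent and uniform in $\{\pm1\}^p$. For leftover indices put $b_{jk}=0$.

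**Lemma 8.** Suppose $m\ge2500$, $0<\zeta\le\frac14$ and $10^8\varepsilon\zeta\delta\sqrt m\le R$. If an algorithm makes fewer than $T\lfloor m/2\rfloor$ queries, its output satisfies $\alpha_T(\hat x)\le0$ with probability at least $1-3T^2m\,e^{-p\zeta^2/2}$.

### 6.2 Query complexity analysis

**Theorem 2.** There is a universal constant $c_0>0$ with the following property. Let $d=\min\{N,M\}$ and $\Lambda=\log_2\frac{2d\Delta}{\delta\varepsilon}$. Suppose that (2.1) holds and
$$\delta\le c_0\sigma,\qquad\varepsilon\Lambda^2\le c_0,\qquad\Lambda^2\le c_0d,\qquad n\ge2500 .$$
Then the query complexity of (1.1) is at least
$$\frac{c_0}{\Lambda^3}\min\Big\{U(d),\ \frac{n\Delta}{\delta\varepsilon}\Big\}.$$
If $n\ge d\sigma^2/(\delta\varepsilon)^2$, this remains true when every $\partial G_j$ is required to be $C/\sigma$-Lipschitz, for a universal constant $C$.

For $n\ge d/\varepsilon^2$ we have $d\Delta\delta^{-1}\varepsilon^{-3}\le U(d)\le n\Delta/(\delta\varepsilon)$. Combining Theorem 2 with Corollaries 1–3 therefore gives our main result.

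**Corollary 4.** Assume the conditions of Theorem 2 and $n\ge d/\varepsilon^2$. The following hold up to powers of $\Lambda$.

1. If $M\ge N$, the query complexity is $\Theta(U(N))$.
2. For all $M$ and $N$, it lies between $U(d)$ and $\varepsilon^{-6}U(d)$.
3. Restrict to $L_G$-Lipschitz Jacobians with $C/\sigma\le L_G\le\varepsilon^2/(40\delta)$, and let $n\ge d\sigma^2/(\delta\varepsilon)^2$. For all $M$ and $N$, the query complexity is $\Theta(d\sigma\Delta\delta^{-2}\varepsilon^{-3})$.

Take $M\ge N$ and $\sigma=\Delta=1$, and ignore logarithms. There are three ranges of $n$.

- **$n\ge N/(\delta\varepsilon)^2$.** The complexity is $N\delta^{-2}\varepsilon^{-3}$, and it is attained with subsampled snapshots.
- **$N/\varepsilon^2\le n\le N/(\delta\varepsilon)^2$.** The complexity is $\sqrt{nN}\,\delta^{-1}\varepsilon^{-2}$, and it is attained with exact snapshots. This amounts to at least $1/\varepsilon$ passes.
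- **$n<N/\varepsilon^2$.** At least $1/(\delta\varepsilon)$ passes are necessary. Our upper and lower bounds do not match here.

## 7 Conclusion

Without smoothness, composition has a cost that ordinary finite sums do not have: a complexity bound independent of $n$ must grow linearly with $\min\{N,M\}$. For $M\ge N$ we found the complexity up to logarithms, in a range that includes the threshold for solving the problem in less than one pass. Two gaps remain, both in the power of $\varepsilon$. They are the case $n<d/\varepsilon^2$, and the case $M\ll N$ outside the conditions of Corollary 4(3).

## Appendix A. Technical tools

**Proof of Lemma 1.** Let $v\in V$ be a unit vector. Gaussian integration by parts gives $\mathbb E\langle\nabla\phi(Z),v\rangle=\mathbb E[\phi(Z)\langle Z,v\rangle]$. Since $\mathbb E\langle Z,v\rangle^2=1$, the claim follows from the Cauchy–Schwarz inequality. ∎

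**Proof of Lemma 2.** Each left side is the variance of an average of $A$ independent copies of a random vector. It is therefore at most $1/A$ times the second moment of one copy. These second moments are at most $\|y-y'\|^2$ and $\max_j\|\partial G_j(y)\Pi\|_F^2\le r$, respectively. ∎

## Appendix B. Bounds for the estimators

**Proof of Lemma 3.** By regularity, all $G_j$ are almost surely differentiable at $y_1,\dots,y_L$. Since $\xi$ has a density, $F_i$ is almost surely differentiable at each $Y_a$. Changing $Z_{l+1}$ shifts $y_{l+1},\dots,y_L$ together. Hence, almost surely,
$$\nabla_{Z_{l+1}}F_i(Y_a)=\rho_{l+1}\Big(\sum_{t>l}X_{a,t}\Big)^{\mathsf T}\nabla F_i(Y_a),\qquad0\le l<L.\tag{B.1}$$
The function $F_i(Y_a)$ is Lipschitz in $Z_{l+1}$. So we may apply Lemma 1 with all other variables frozen, and then average over them with Jensen's inequality.

Write $Y_a=G(y_L)+(w-G(z))+\xi+e_a$. Given the path, the errors of the different batches are independent and centred. Lemma 2 gives
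$$\mathbb E\|e_a\|^2\le\sum_{l=1}^L\frac{r\rho_l^2}{r2^{\max\{a-l,0\}}}\le L\rho^22^{-a},\qquad\mathbb E\|e_a-e_{a-1}\|^2\le3L\rho^22^{-a}.\tag{B.2}$$

*Bias.* The levels telescope, so $\mathbb Eg=\mathbb EP_L$. By (B.1), $P_L=\rho_1^{-1}\nabla_{Z_1}F_i(Y_L)$. Also $\nabla f_V(z)=\rho_1^{-1}\mathbb E\nabla_{Z_1}F_i(G(y_L))$. Applying Lemma 1 to the difference gives
$$\|\mathbb Eg-\nabla f_V(z)\|\le\rho_1^{-1}\big(\mathbb E\|Y_L-G(y_L)\|^2\big)^{1/2}\le\frac{\sqrt2}\rho\Big(\|w-G(z)\|+\tau+\rho\sqrt{L2^{-L}}\Big).$$
By the choice of $L$, we have $\rho\sqrt{L2^{-L}}\le\tau$.

*Second moment.* Fix $0\le l<a\le L$. Let $\mathcal F_l$ be generated by $i$, $\xi$, all batches and $Z_1,\dots,Z_l$. By (B.1),
$$P_a-P_{a-1}=\rho_{l+1}^{-1}\nabla_{Z_{l+1}}\big(F_i(Y_a)-F_i(Y_{a-1})\big)+E,\qquad\|E\|\le\sum_{t=1}^l\big(\|X_{a,t}\|+\|X_{a-1,t}\|\big).$$
By Lemma 1 and (B.2), the conditional expectation of the first term given $\mathcal F_l$ has $L^2$ norm at most $\sqrt{6L}\,2^{(l-a)/2}$.

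For $t\le l$, each of $X_{a,t}$ and $X_{a-1,t}$ is a difference of two independent batch Jacobians at the same point. Each of these batches has size at least $r2^{a-t-2}$. By Lemma 2, each such matrix has second moment at most $8\cdot2^{t-a}$. Summing a geometric series shows that $E$ has $L^2$ norm at most $20\cdot2^{(l-a)/2}$. Therefore
$$\mathbb E\big\|\mathbb E[P_a-P_{a-1}\mid\mathcal F_l]\big\|^2\le529\,L\,2^{l-a}.\tag{B.3}$$

Now expand $\|W_a\|^2$ over ordered pairs of paths. A fraction $2^{-l-1}$ of the pairs have a longest common prefix of length $l<a$. Two such paths are conditionally independent and identically distributed given $\mathcal F_l$. Their expected inner product is thus the left side of (B.3).

The remaining fraction $2^{-a}$ consists of identical paths. For these we use the bound $\|P_a\|\le2L$, which holds at every level. Hence
$$\mathbb E\|W_a\|^2\le16L^22^{-a}+\sum_{l<a}2^{-l-1}\cdot529\,L\,2^{l-a}\le281L^22^{-a}.$$
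It follows that $\mathbb E\|g\|^2\le8L^2+2\sum_{a=1}^L2^a\,\mathbb E\|W_a\|^2\le600L^3$.

*Cost.* At step $l$, the paths of $W_a$ have $2^{\min\{l,a\}}$ distinct edges. Each edge needs at most $4r2^{\max\{a-l,0\}}$ inner queries. So $W_a$ needs at most $4rL2^a$ inner queries and $2^{a+1}$ outer queries. It is computed with probability $2^{-a}$, and $P_0$ costs $O(rL)$. The expected total is $O(rL^2)$. ∎

**Proof of Lemma 4.** The error $w_k-G(z_k)$ is a sum of martingale differences, because each batch is drawn after the points at which it is used. Its second moment has three parts.

- The last subsampled snapshot contributes at most $\tau^2$.
- The later snapshot updates contribute at most $q(\delta/2)^2/(q\kappa^2)=\tau^2/4$.
- Within the epoch $\|z_k-z_{k-1}\|\le\delta/K$, so these updates contribute at most $\delta^2/(KA)\le\tau^2$.

The sum is less than $4\tau^2$, which proves the first claim.

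The snapshots cost $O(D+SD/q+Sq\kappa^2)=O(D+S\kappa\sqrt D+S\kappa^2)$. One epoch costs $O(KA+KrL^2)=\tilde O(\kappa^2)$, since $\kappa\ge\sqrt r/\varepsilon$. Finally, $\sqrt D\le\min\{\sqrt n,2\kappa\sigma/\delta\}$. With $\varepsilon\sigma\le\Delta$ this also gives $D\le2\kappa\sqrt D\,\Delta/(\delta\varepsilon)$. These bounds yield (3.3). ∎

## Appendix C. Proofs of the upper bounds

**Proof of Theorem 1.** Write $u=u(\tilde x)$ and $v^*=-\lambda\Pi u$. The projection step gives
$$\|v_{k+1}-v^*\|^2\le\|v_k-v^*\|^2-2\eta\langle g_k,v_k-v^*\rangle+\eta^2\|g_k\|^2 .$$
Sum over $k$ and use Lemma 3:
$$\sum_{k=1}^K\mathbb E\langle g_k,v_k-v^*\rangle\le\frac{\lambda^2}{2\eta}+\frac{\eta KH^2}2=\lambda H\sqrt K\le0.05\,\varepsilon\lambda K .$$
By Lemmas 3 and 4, the conditional bias of $g_k$ has expected norm at most $4\sqrt2\,\tau/\rho\le0.06\varepsilon$. The vector $v_k-v^*$ is determined before $g_k$ is drawn, and its norm is at most $2\lambda$. Hence
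$$\sum_{k=1}^K\mathbb E\langle\nabla f_V(z_k),v_k-v^*\rangle\le0.17\,\varepsilon\lambda K .$$

Since $z_k$ is uniform on its segment, $\mathbb E\langle\nabla f_V(z_k),v_k\rangle=\mathbb E[f_V(x_k)-f_V(x_{k-1})]$. By regularity, $\frac1K\sum_k\mathbb E\langle\nabla f_V(z_k),\Pi u\rangle=\mathbb E\langle\nabla f(\bar y),\Pi u\rangle$. Divide by $\lambda K=\delta/2$ and use $\|x_0-\tilde x\|\le\varepsilon\delta/200$ to obtain
$$\mathbb E\langle\nabla f(\bar y),\Pi u\rangle\le\frac2\delta\mathbb E[f_V(\tilde x)-f_V(x_K)]+0.18\,\varepsilon.\tag{C.1}$$

By (3.1), $\|\bar y-\tilde x\|\le\delta$ with probability at least $1-\varepsilon/100$. On this event $\langle\nabla f(\bar y),u\rangle\ge\Gamma(\tilde x)$. Both quantities lie in $[-1,1]$, so
$$\mathbb E\langle\nabla f(\bar y),u\rangle\ge\mathbb E\Gamma(\tilde x)-0.02\,\varepsilon.$$
Since $F$ is $1$-Lipschitz, $|\langle\nabla f(\bar y),v\rangle|\le\|\partial G(\bar y)v\|$ for every $v$. Apply this with $v=(I-\Pi)u$ and combine with (C.1). ∎

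**Proof of Corollary 1.** The second term in (4.1) vanishes. The first telescopes, and $f_V(0)-\inf f_V\le\Delta+\delta/2\le2\Delta$. Hence $\mathbb E\Gamma(\hat x)\le4\Delta/(\delta S)+\varepsilon/4\le\varepsilon$. For the cost, insert $\kappa=\tilde O(\sqrt N/\varepsilon)$ into (3.3). ∎

**Proof of Corollary 2.** Let $x'$ be the point at which $V$ was last reset. Then $\partial G_{\mathcal E}(x')(I-\Pi)=0$. Since $\|\partial G_j\|_F^2\le M$, we have $\mathbb E\|\partial G(x')-\partial G_{\mathcal E}(x')\|\le\varepsilon/8$. Also $\mathbb E\|\bar y-x'\|\le(S_0+1)\delta/2\le5\delta/\varepsilon$. So the second term in (4.1) is at most $\varepsilon/8+5L_G\delta/\varepsilon\le\varepsilon/4$.

The first term telescopes over each block of $S_0$ epochs. By (3.1), replacing $f_V$ by $f$ at the two ends of a block costs at most $\delta$. Therefore
$$\mathbb E\Gamma(\hat x)\le\frac2\delta\Big(\frac\Delta S+\frac\delta{S_0}\Big)+\frac\varepsilon2\le\varepsilon .$$
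For the cost, insert $\kappa=\tilde O(\sqrt M/\varepsilon)$ into (3.3). Each reset adds only $O(\kappa^2)$ queries. ∎

**Proof of Lemma 5.** Write $u=u(\tilde x)$. By construction, $\partial G_{j_t}(\bar y_t)=\partial G_{j_t}(\bar y_t)\Pi_{t+1}$. Jensen's inequality over $j_t$ gives
$$\mathbb E\|\partial G(\bar y_t)(I-\Pi_t)u\|\le\mathbb E\|\partial G_{j_t}(\bar y_t)(\Pi_{t+1}-\Pi_t)u\|\le\mathbb E\|(\Pi_{t+1}-\Pi_t)u\| .$$
The projectors $\Pi_{t+1}-\Pi_t$ have mutually orthogonal ranges, so $\sum_t\|(\Pi_{t+1}-\Pi_t)u\|^2\le1$. The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Corollary 3.** Here $|f_{V_t}-f|\le\rho\sqrt r\le\varepsilon\delta/16$. Average (4.1) over the $J$ epochs started from $\tilde x_s$, and apply Lemma 5:
$$\mathbb E\Gamma(\tilde x_s)\le\frac2\delta\mathbb E[f(\tilde x_s)-f(\tilde x_{s+1})]+\frac{3\varepsilon}4 .$$
Averaging over $s$ gives $\mathbb E\Gamma(\hat x)\le\varepsilon$. For the cost, insert $\kappa=\tilde O(\sqrt M/\varepsilon^3)$ and $J=O(\varepsilon^{-2})$ into (3.3). ∎

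## Appendix D. Proof of the lower bound

We first record three properties of the construction.

**(P1) The switches.** Any two leaves separate at some node $t$, and $\chi_t$ and $1-\chi_t$ cannot both exceed $\frac12$. So at most one $\beta_k$ is non-zero at any point. Moreover, $\gamma_k>0$ implies $\beta_k=1$.

A factor of $\beta_k$ or $\gamma_k$ is locally constant unless $\chi_t\in[\frac16,\frac56]$. In that case $\|x^{(t)}\|\ge\alpha_t\ge R_{h_t}/6$. Hence each factor is $C^2$, with Hessian $O(R_{h_t}^{-2})$. Since $\alpha_t$ is $3$-Lipschitz, the gradient of the factor has norm at most $30/R_{h_t}$.

Summing over heights, $\beta_k$ and $\gamma_k$ have gradients of norm at most $30/R$ and Hessians $O(R^{-2})$. They are non-negative, so their gradients vanish wherever they vanish.

**(P2) The objective.** Where $\gamma_k(x)>0$, (P1) gives $G(x)=(x/2,\theta_k)$. Therefore
$$\frac{f(x)}{8\varepsilon}=\sum_h\|x_h\|-2\Phi(x)-2\sum_k\gamma_k(x)\,[\alpha_k(x)+36\delta]_0^{50\delta}.$$

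**(P3) The tree term.** Consider a walk from the root that turns right at node $k$ with probability $\chi_k$, and collects $h_kR_{h_k}$ when it does. Then $\pi_k$ is the probability of visiting node $k$, and $\Phi$ is the expected total collected. In particular, the $\pi_k$ at each height sum to one.

Below height $h$, the walk collects at most
$$\sum_{h'<h}h'R_{h'}=\big((h-2)2^h+2\big)R\le(h-1)R_h .$$
Hence $0\le\Phi\le2\ell R_\ell$. Viewing $\Phi$ as a polynomial in the $\chi_k$, the same bound gives $\pi_kR_{h_k}\le\partial\Phi/\partial\chi_k\le2h_k\pi_kR_{h_k}$. So almost everywhere
$$\nabla\Phi=\sum_k\pi_k\mu_k\nabla\alpha_k,\qquad0\le\mu_k\le2h_k,$$
where $\mu_k\ge1$ if $0<\chi_k<1$, and $\mu_k=0$ if $\alpha_k<\delta$.

**Proof of Lemma 6.** By (P1), the second part of $G_j$ is $\frac12$-Lipschitz and has an $O(1/R)$-Lipschitz Jacobian. Its norm is at most $R/60$. This proves all the claims about $G_j$.

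By (P3), $\Phi$ is $6\ell^2$-Lipschitz. So the expression in parentheses in (6.1) is Lipschitz in $x$ with constant at most
$$\sqrt\ell+12\ell^2+2(3+1500\,\delta/R)\le20\ell^2 .$$
Thus (6.1) is $\frac14$-Lipschitz in $x$, which means $\frac12$-Lipschitz in the argument $x/2$. Its Lipschitz constant in $\theta$ is at most $32\varepsilon/(64\varepsilon)=\frac12$. Hence $F$ is $1$-Lipschitz.

Finally, $f(0)\le0$ and $f\ge-8\varepsilon(4\ell R_\ell+100\delta)\ge-33\varepsilon\ell R_\ell\ge-\Delta$. ∎

**Proof of Lemma 7.** Let $\mathbb B$ be the open ball of radius $2\delta$ around $x$. On $\mathbb B$, each $\alpha_t$ differs from $\alpha_t(x)$ by less than $6\delta$.

Descend from the root as follows. At node $t$, go left if $\alpha_t(x)\le7\delta$, go right if $\alpha_t(x)\ge R_{h_t}-5\delta$, and stop otherwise. At each node passed, the branch not taken has weight at most $12\delta/R_{h_t}$ throughout $\mathbb B$.

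Since $\alpha_T(x)\le0$, the descent cannot reach leaf $T+1$. So it either stops at some node $k$ or reaches some leaf $k\le T$. In both cases it visits node $k$. Put $h=h_k$. On $\mathbb B$,
$$\pi_k\ge1-\sum_{h'>h}12\delta/R_{h'}\ge1-12\delta/R_h .$$

We compute the gradient of $f/(8\varepsilon)$ in block $h$, using (P2) and (P3).

- The other nodes of height $h$ contribute to $2\nabla\Phi$ a vector of norm at most $2\cdot6h\cdot12\delta/R_h\le72\delta/R$.
- The derivatives of the $\gamma_t$ contribute at most $2\cdot50\delta\cdot30/R=3000\delta/R$.
- A leaf $t$ with $\gamma_t>0$ somewhere on $\mathbb B$ lies below node $k$. Its clipped term involves block $h$ only if $h_t=h$. Since node $t$ is an ancestor of leaf $t$, this forces $t=k$.

Write $\hat y=y_h/\|y_h\|$. For almost every $y\in\mathbb B$, the block gradient is therefore
$$\hat y-2a\,(2u_k-\hat y)+E,\qquad a=\pi_k\mu_k+\gamma_k\mathbf 1\{-36\delta<\alpha_k<14\delta\},\qquad\|E\|\le0.31.\tag{D.1}$$

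*Case 1: the descent stops at node $k$, or it reaches leaf $k$ and $\alpha_k(x)\ge-30\delta$.* In the first situation $0<\chi_k<1$ on $\mathbb B$. In the second, the descent went left at node $k$, so $\gamma_k=1$ and $-36\delta<\alpha_k<13\delta$ on $\mathbb B$. Either way $a\ge0.99$. Since $\langle2u_k-\hat y,u_k\rangle\ge1$, the inner product of (D.1) with $-u_k$ is at least $1.98-1-0.31>\frac12$.

*Case 2: the descent reaches leaf $k$ and $\alpha_k(x)<-30\delta$.* Then $\mu_k=0$ on $\mathbb B$, so $a\le1$. Also $\|x_h\|\ge10\delta$. Put $v=x_h/\|x_h\|$. We have $\langle u_k,v\rangle\le\frac12$, and $\langle\hat y,v\rangle\ge\sqrt{1-1/25}>0.97$ on $\mathbb B$. The inner product of (D.1) with $v$ is at least $0.97(1+2a)-2a-0.31>\frac12$.

In both cases, the second fact after Definition 1 gives $\Gamma(x)\ge4\varepsilon$. ∎

**Proof of Lemma 8.** Treat the output as one more inner query. Call a query at $x$, or at $(x/2,\theta)$, *blind for $k$* if
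$$|\langle u_k,x^{(k)}\rangle|\le\zeta\|x^{(k)}\|$$
and, in the case of an outer query, also $\|\theta-\theta_k\|>5120\,\varepsilon\zeta\delta$.

*Blind queries.* At a blind query $\alpha_k(x)\le0$, so $\chi_k=0$ nearby. Near a blind outer query, $\nu_k$ equals
$$\nu_k^0(x)=\max\{36\delta-\|x^{(k)}\|,0\}.$$
Indeed, if $\|x^{(k)}\|\le80\delta$, then $|\langle u_k,x^{(k)}\rangle|\le80\zeta\delta<\|\theta-\theta_k\|/(64\varepsilon)$, so the $\operatorname{sh}$ term vanishes nearby. If $\|x^{(k)}\|>80\delta$, the expression clipped in $\nu_k$ is at most $36\delta-\|x^{(k)}\|/2<0$, so both $\nu_k$ and $\nu_k^0$ vanish nearby.

*A simulated run.* Call $(u_k,s_{1k},\dots,s_{mk})$ the data of stage $k$. Define the *$k$-th truncation* of the instance by setting $\chi_t\equiv0$ for all $t\ge k$ and replacing $\nu_k$ by $\nu_k^0$.

In this truncation $\beta_t=\gamma_t=0$ for $t>k$, because leaf $t$ lies in the right subtree of node $t-1$. So the truncated $F$ depends only on stages before $k$. The truncated $G_j$ depends only on those stages and on $b_{jk}$.

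Split the queries into $T$ consecutive phases of length $\lfloor m/2\rfloor$. In the simulated run, answer the queries of phase $k$ with the $k$-th truncation.

Suppose that, for every $k$, all simulated queries in phases $1,\dots,k$ are blind for $k$. Then the truncation agrees with the true instance near each query. By induction on the queries, the real and simulated runs coincide. In particular the output is blind for $T$, so $\alpha_T(\hat x)\le0$.

*The failure probability.* Fix $k$ and one simulated query in a phase at most $k$. Condition on the coins of the algorithm, the stages before $k$, and the vectors $s_{ek}$ of the groups queried so far in phase $k$. The query is then determined, and $u_k$ is still uniform. So the first blindness condition fails with probability at most $2e^{-p\zeta^2/2}$.

At least $m/2$ of the vectors $s_{ek}$ are still independent and uniform. Let $\Sigma$ be their sum, and put $t_0=\sqrt m/50\ge1$. A coordinate of $\Sigma$ takes values spaced by $2$, each with probability at most $\sqrt{2/m}$. It therefore lies within $t_0$ of a given number with probability at most $(t_0+1)\sqrt{2/m}\le\frac1{16}$.

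If $\Sigma$ lies within $t_0\sqrt{p/2}$ of a given vector, then at least $p/2$ of its coordinates lie within $t_0$ of their targets. This has probability at most $2^p16^{-p/2}=2^{-p}$.

The coefficient of $\Sigma$ in $\theta_k$ is at least $R/(120m\sqrt p)$. So, except with probability $2^{-p}$,
$$\|\theta-\theta_k\|>\frac{R}{6000\sqrt{2m}}>5120\,\varepsilon\zeta\delta .$$
The query thus fails to be blind for $k$ with probability at most $3e^{-p\zeta^2/2}$. A union bound over at most $T^2m$ pairs of a query and a stage completes the proof. ∎

**Proof of Theorem 2.** Take $c_0$ small enough, and set
$$R=\max\Big\{10^4\delta,\ \min\big\{\sigma/100,\ \varepsilon\delta\sqrt{n/d}\big\}\Big\}.$$
Then $R\le\sigma/100\le\Delta/(100\varepsilon)$. Let $\ell$ be the largest integer with $33\varepsilon\ell R_\ell\le\Delta$. We have $1\le\ell\le\Lambda-1$, and the maximality of $\ell$ gives
$$T\ge\frac{\Delta}{132\,\Lambda\varepsilon R}.$$

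Choose
$$p=\lfloor d/\Lambda\rfloor,\qquad\zeta^2=\frac{12\Lambda}p,\qquad m=\min\Big\{n,\ \Big\lfloor\Big(\frac R{10^8\varepsilon\zeta\delta}\Big)^2\Big\rfloor\Big\}.$$
Then $(\ell+1)p\le d$ and $\zeta^2\le24\Lambda^2/d\le\frac1{16}$. Since $\varepsilon\Lambda^2\le c_0$, we also have $m\ge2500$ and $640\varepsilon\ell^2\le1$. So Lemmas 6–8 apply.

Put $\Xi=d\Delta/(\delta\varepsilon)$. Then $T\le\Xi$, $m\le\Xi^4$ and $\Lambda\ge1+\ln\Xi$. The failure probability in Lemma 8 is therefore at most $3\,\Xi^6e^{-6\Lambda}\le\frac14$.

Let $Q=T\lfloor m/2\rfloor$, and suppose an algorithm makes at most $Q/4$ queries in expectation on every instance. By Markov's inequality, it makes fewer than $Q$ queries with probability at least $\frac34$. Apply Lemma 8 to the algorithm stopped before its $Q$-th query, and then apply Lemma 7. On the random instance, $\Gamma(\hat x)\ge4\varepsilon$ with probability at least $\frac12$. Hence $\mathbb E\Gamma(\hat x)\ge2\varepsilon$ on some instance.

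So the query complexity is at least $Q/4$, and
$$Q=\Omega\left(\frac\Delta{\Lambda^3}\min\Big\{\frac n{\varepsilon R},\ \frac{dR}{\varepsilon^3\delta^2}\Big\}\right).$$
By the choice of $R$,
$$\frac n{\varepsilon R}\ge\min\Big\{\frac n{10^4\delta\varepsilon},\ \frac{\sqrt{nd}}{\delta\varepsilon^2}\Big\},\qquad\frac{dR}{\varepsilon^3\delta^2}\ge\min\Big\{\frac{d\sigma}{100\,\delta^2\varepsilon^3},\ \frac{\sqrt{nd}}{\delta\varepsilon^2}\Big\}.$$
This is the stated bound. If $n\ge d\sigma^2/(\delta\varepsilon)^2$, then $R=\sigma/100$, and Lemma 6 shows that the Jacobians are $O(1/\sigma)$-Lipschitz. ∎
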